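\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\imm}{\vec{\imath}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\spr}[2]{\langle #1; #2 \rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\disp}{disp}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\pf}{{\bf Proof:}\;}
\newcommand{\epf}{$\qquad \Box$}

\title{A Universal Open-Loop Program for Scanning Closed Surfaces of Small or Nearly Constant Curvature by a Sensorless Nonholonomic Robot}
\author{Claude}
\date{Autonomous unpublished manuscript}

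\begin{document}
\maketitle

\begin{abstract}
A robot travels at a constant speed over an unknown surface. It cannot stop or back up, its turning radius is at least $R$, and it has no sensors. We construct one sequence of left and right turns that scans every smooth closed connected oriented surface whose Gaussian curvature, together with its first $21$ derivatives, is small at the scale $R$. The genus and size of the surface are arbitrary. From every initial state, the path is asymptotically uniformly distributed and becomes $\ve$-dense in time $\ve^{-1-o(1)}$. This exponent cannot be improved even with a map. The same holds, with a sequence depending on $K_0$, for surfaces whose curvature is close in this sense to a constant $K_0>-R^{-2}$, and it fails if $K_0\le -R^{-2}$. The key step shows that the robot can undo its own motion, with any accuracy and for all initial states at once, by moving only forward.
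\end{abstract}

\section{Introduction}
Inspection of storage tanks, cleaning of ship hulls, imaging of reefs, and painting of large structures have a common core: a mobile robot should pass close to every point of a curved surface. Such a mission is known as a scan, or sweep coverage, of the surface. Its planar version is well studied, and there is a growing literature on the three-dimensional one; see \cite{GC13,Shen26} for surveys. Most methods plan a path on a model of the surface, which is either given or built from sensory data.

Matveev, Ovchinnikov, and Savkin \cite{MOS16,MOS17} showed that no model is needed for an important class of surfaces, even if the robot moves at a constant speed and has a limited turning radius. Their reflex-like law uses the vertical direction, the altitude, and the horizontal distance to the surface, and makes the robot spiral around it. The normal is assumed to be nowhere vertical, so the scanned piece is a topological cylinder, and no closed surface can be scanned as a whole. A related law for tunnels, based on access to the nearest point of the surface, is treated in \cite{MS18}.

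A stronger objective is pursued in ergodic coverage \cite{MM11}. In its basic form, the share of time spent in any region should tend to the share of area of this region. Controllers of this kind have recently been developed for unknown surfaces \cite{Ergo26}. They also rely on measurements.

This raises the question of how much of the sensing is really needed to scan a surface. In discrete environments, almost none is needed: a single sequence of commands traverses all connected regular graphs of a given size and degree \cite{AKLLR79}, and the option to backtrack simplifies such sequences in a number of cases \cite{Kou02}. The closest continuous result known to us is due to Timperi, LaValle, and LaValle \cite{TLL24}. They give a universal sensorless plan for a planar point robot that makes arbitrarily short steps in four compass directions and is stopped by obstacles. Blind coverage of a known planar environment is studied in \cite{LFO18}. Steering a continuum of systems by a common input is the subject of ensemble control; see \cite{BB10} for a unicycle that may reverse, and \cite{ABS16} for Lie-algebraic methods.

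These results do not apply to a forward-only robot on a curved surface. Its motion preserves the phase volume, so different initial states cannot be driven together. Nearby states may diverge exponentially, so they cannot be handled one by one, as the vertices of a graph are. Finally, the robot cannot return from a trial excursion in any obvious way, since a loop that is closed on the plane is not closed on an unknown surface. These difficulties are real: on some surfaces, every program of turns leaves the robot trapped for some initial state.

This paper shows that, nevertheless, a clock is enough. Let $R$ be the turning radius and $K$ the Gaussian curvature. We construct one sequence of left and right turns, each of length at least $R$, that serves all closed connected oriented surfaces for which $K$ and its first $21$ derivatives are small at the scale $R$. Any given smooth surface of this kind, whatever its genus, meets this condition if $R$ is small enough. For \emph{every} initial state, the path is asymptotically uniformly distributed and is $\ve$-dense after time $\ve^{-1-o(1)}$. Even a robot with a map needs time of order $\ve^{-1}$. More generally, we consider surfaces whose curvature is close to a constant $K_0$ and show that they have a common scanning program if and only if $K_0R^2>-1$. For the 3D robot of \cite{MOS16} with access to the nearest point and a sufficient turning capacity, it follows that feedback is needed only to reach and hold the desired distance.

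The proof rests on a result of independent interest: on these surfaces, backward motion can be approximated by forward motion, uniformly over all initial states. Imperfect U-turns are arranged in the paperfolding pattern \cite{DK70} so that their errors cancel to a high order. This yields a good approximation of backward motion, which is used to build a better U-turn, and so on. Two ideas behind this scheme are known in quantum control: a nearly closed loop gives an inverse when it is cut short, and imperfect elements can correct their own errors recursively \cite{SCHL16,BG21,Chen26}. Those works deal with matrix groups and use a library of gates that generates a dense subgroup or contains an irreducible one. Here the group consists of diffeomorphisms, the only controls are the two unknown flows themselves, and every cancellation loses a derivative. We compensate for this loss by a Nash--Moser type iteration \cite{Mos66,Ham82}. For analytic diffeomorphisms, convergence of iterated commutators was exploited by Ghys \cite{Ghy93}.

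Our results concern what is possible in principle. Kinematics and timing are assumed to be exact, and the admissible deviation of the curvature is not evaluated numerically. The time after which the asymptotic estimates take effect depends on the surface and may be very large. We do not know whether the bounds on the derivatives of $K$ can be dropped.

The paper is arranged as follows. Section~\ref{sec.sys} introduces the robot. Section~\ref{sec.ass} presents a necessary condition and our assumption, and Section~\ref{sec.spec} specifies the objective. The program and the main results are given in Section~\ref{sec.prog}; they are proved in Sections~\ref{sec.back} and~\ref{sec.scan}. Section~\ref{sec.ex} illustrates them for crawling and flying robots.

\section{The Robot and General Statement of the Problem}
\label{sec.sys}
Let $M$ be a compact connected oriented $C^\infty$-smooth Riemannian surface without boundary, e.g., a component of the boundary of a smooth body in $\br^3$. From now on, the word ``surface'' has this meaning, except for the model surface $M_0$ in Section~\ref{sec.prog}. A robot moves over $M$ according to the equations
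\begin{equation}
\label{model}
\dot x=v\,\imm,\qquad \frac{D\imm}{dt}=\frac{v}{R}\,\sigma\,\imm^{\,\bot},\qquad |\sigma|\le 1 .
\end{equation}
Here $x\in M$ is its position, $\imm$ is the unit vector of its heading, $\imm^{\,\bot}$ is this vector rotated through $\pi/2$, and $D/dt$ is the covariant derivative. The speed $v$ and the minimal turning radius $R$ are given, and $\sigma$ is the control. Thus the path has geodesic curvature $\sigma/R$.

These equations describe a car-like crawler that adheres to the surface. They also describe the 3D unicycle of \cite{MOS16} while it keeps a constant distance to a body; see Section~\ref{sec.fly}.

The robot knows neither $M$ nor its own initial state, and it measures nothing. So the control is a measurable function of time $\sigma:[0,\infty)\to[-1,1]$, which is called a \emph{program}. The objective is to scan $M$ over and over again from any initial state. Moreover, a common program should do so for a whole class of surfaces.

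Until Section~\ref{sec.ex}, the units of length and time are chosen so that $v=R=1$.

\section{Notations, a Necessary Condition, and the Assumption of the Analysis}
\label{sec.ass}
We use the following notations.
\begin{itemize}
\item $P$ --- the unit tangent bundle of $M$, i.e., the set of all states $z=(x,\imm)$; $\pr z:=x$;
\item $K$ --- the Gaussian curvature, also regarded as a function on $P$;
\item $X$ --- the generator of the geodesic flow on $P$;
\item $\rho_\theta$ --- rotation of the heading through the angle $\theta$, and $V$ --- its generator;
\item $J:=\rho_\pi$ --- the U-turn on the spot, which is not feasible for the robot;
\item $F_\pm:=X\pm V$ --- the fields of the left and right turns, and $e_\pm^t$, $t\in\br$ --- their flows;
\item $\mu$ --- the Liouville probability measure on $P$, and $\mu(\varphi):=\int\varphi\,d\mu$.
\end{itemize}
Equations \eqref{model} take the form $\dot z=X+\sigma V$. The fields $E_1:=X$, $E_2:=H:=[V,X]$, $E_3:=V$ form a frame on $P$ and obey the structure equations
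\begin{equation}
\label{struct}
[V,X]=H,\qquad [V,H]=-X,\qquad [X,H]=KV .
\end{equation}
We endow $P$ with the metric in which this frame is orthonormal. Then every $\rho_\theta$ is an isometry. Both $X$ and $V$ preserve $\mu$, whose projection to $M$ is the normalized area. Since $J_\ast X=-X$ and $J_\ast V=V$,
\begin{equation}
\label{revers}
J e_\sigma^{-t} J=e_{-\sigma}^{t},\qquad \sigma=\pm .
\end{equation}
Products of maps are compositions, so the rightmost factor acts first.

The next lemma shows that a blind scan needs a trade-off between the shape of the surface and the turning capacity. Its proof is an instance of Wa\.zewski's topological principle \cite{Waz47}.
\begin{lemma}
\label{lem.trap}
Let $M$ contain a compact annulus $\Omega$ such that both of its boundary curves bend towards $\Omega$ with geodesic curvature greater than $1$. Then for any program, there is an initial state from which the robot never leaves $\Omega$.
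\end{lemma}
\pf Let $h$ be the signed distance to $\partial\Omega$, positive outside $\Omega$. Near $\partial\Omega$, any path obeys $\ddot h=\nabla^2h(\imm,\imm)+\sigma\spr{\nabla h}{\imm^{\,\bot}}$. By the hypothesis, this exceeds a positive constant whenever $|h|$ and $|\dot h|$ are small. A path that comes to $\partial\Omega$ from inside does so with $\dot h\ge0$, and hence leaves $\Omega$ at once.

Let $U$ be the set of states over the interior of $\Omega$. Let $U_i\subset U$, $i=1,2$, consist of the initial states whose paths first meet $\partial\Omega$ at its $i$th component. These two sets are disjoint. They are open by the above observation and continuous dependence on the initial state. They are not empty, since the robot may start near either component and head straight at it. As $U$ is connected, $U\ne U_1\cup U_2$. \epf

Such annuli occur at any constant curvature below $-1$. Indeed, a surface of genus two and curvature $-k^2$ may have an arbitrarily short simple closed geodesic. By the collar theorem \cite[Theorem~4.1.1]{Bus92}, its $w$-neighborhood is then an annulus for an arbitrarily large $w$. The boundary of this annulus has curvature $k\tanh kw$, which exceeds $1$ if $k>1$ and $w$ is large.

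In view of this, our assumption restricts the curvature. It involves a nominal value $K_0\in\br$ and a tolerance $\varkappa>0$.
\begin{assumption}
\label{ass.main}
Everywhere on $M$, we have $|K-K_0|\le\varkappa$ and $|\nabla^iK|\le\varkappa$ for $i=1,\dots,21$.
\end{assumption}
The main case is $K_0=0$. In the original units, the assumption then reads
\begin{equation}
\label{ass.units}
R^{\,i+2}\,|\nabla^iK|\le\varkappa,\qquad i=0,\dots,21 .
\end{equation}
Nothing is assumed in this case about the genus, diameter, or injectivity radius of $M$.

\section{Specification of the Scan Objective}
\label{sec.spec}
The first definition is adapted from \cite{MOS16}.
\begin{define}
A piece of the robot's path is an \emph{$\ve$-scan} if every point of $M$ lies within a distance of $\ve$ from it.
\end{define}
If an $\ve$-scan takes time $t$, then $M$ is covered by at most $t/\ve+1$ disks of radius $2\ve$. Hence for small $\ve$, the time $t$ is at least a constant multiple of $\operatorname{Area}(M)/\ve$, whatever the robot knows and measures. So the exponent in the next definition is the best possible.
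\begin{define}
\label{def.sweep}
A program \emph{sweeps} the surface $M$ if the following claims hold:
\begin{enumerate}[{\bf i.}]
\item For any $\alpha>0$, there is $t_\alpha$ such that for all $t\ge t_\alpha$ and all initial states, the path traced during $[t,5t]$ is a $t^{-1+\alpha}$-scan;
\item For any continuous function $\varphi$ on $P$,
$$
\frac1t\int_0^t\varphi[z(s)]\,ds\to\mu(\varphi)\quad\text{as }t\to\infty,
$$
uniformly over all initial states.
\end{enumerate}
\end{define}
A program is said to be of \emph{relay type} if it takes only the values $\pm1$ and its switching times are at least one unit apart. We seek a relay program that sweeps all surfaces satisfying Assumption~\ref{ass.main}.

\section{The Proposed Program and Main Results}
\label{sec.prog}
Let $K_0>-1$. A \emph{maneuver} is a finite sequence of forward arcs $e_\sigma^t$ with $t\ge1$. On any surface, it defines a diffeomorphism of $P$, which is denoted by the same symbol. For a maneuver $Z$, let $Z^\ast$ be obtained by reversing the order of its arcs and interchanging left and right. By \eqref{revers},
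\begin{equation}
\label{star}
Z^\ast=JZ^{-1}J .
\end{equation}
A \emph{letter} is a symbol $e_\sigma^t$ with $|t|\le1$, and a \emph{word} is a finite product of letters. Letters with $t<0$ call for backward motion, so a word cannot in general be followed literally.

{\it The seed.} Let $M_0$ be the complete simply connected surface of constant curvature $K_0$. We fix a maneuver $T_0$ that equals $J$ on $M_0$. For $K_0=0$, it is the classic three-arc U-turn
$$
T_0=e_-^{\pi/3}\,e_+^{5\pi/3}\,e_-^{\pi/3}.
$$
Such a maneuver exists for any $K_0>-1$. Indeed, the unit tangent bundle $P_0$ of $M_0$ is a connected Lie group on which $e_\pm^t$ and $J$ act as right translations. Since $F_+$, $F_-$, and $[F_+,F_-]=2H$ span its Lie algebra, $J$ is a finite product of maps $e_\pm^t$ with real $t$. For $K_0>-1$, curves of curvature $\pm1$ on $M_0$ are circles, so both flows are periodic. Adding multiples of the period makes every $t$ at least $1$.

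{\it Folding.} Given a maneuver $T$ of duration $L$ and a sign $\sigma$, we put $w:=e_\sigma^2$ and
\begin{equation}
\label{fold}
Z_0:=w^\ast,\qquad Z_{m+1}:=Z_m^\ast\,T\,Z_m,\qquad c_m^\sigma:=Z_mT^\ast .
\end{equation}
Every $Z_m$ begins with $w^\ast$, so for $m\ge1$, the maneuvers $Z_m$ and $c_m^\sigma$ end with $w$. The duration of $c_m^\sigma$ is $D:=2^m(L+2)$. For $|t|\le1$, let $W_\sigma^t$ be obtained from $c_m^\sigma$ by changing the duration of this last arc from $2$ to $2+t$. This is a maneuver of duration $D+t$, and as a map,
\begin{equation}
\label{exec}
W_\sigma^t=e_\sigma^t\,c_m^\sigma .
\end{equation}
To \emph{execute a word by means of $(m,T)$} is to replace each of its letters $e_\sigma^t$ by $W_\sigma^t$. We shall see that $c_m^\sigma$ is very close to the identity if $T$ is close to $J$.

{\it Refining the U-turn.} An integer $N_0\ge2$ is the only tunable parameter of the program. We put $N_{n+1}:=N_n^2$ and define $T_{n+1}$ as the execution, by means of $(5,T_n)$, of the many-point turn
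\begin{equation}
\label{refine}
\big(e_+^{\tau}e_-^{-\tau}\big)^{N_{n+1}},\qquad \tau:=\frac{\pi}{2N_{n+1}} .
\end{equation}
The durations $L_n$ of $T_n$ obey $L_{n+1}=64N_{n+1}(L_n+2)$.

{\it Passes and stages.} For integers $m,j\ge1$, let $\ell:=\lceil j^{1/4}\rceil$, and let $n$ be the least index with $N_n\ge2^{6j/m}$. Let $\Gamma_\ell$ be the list of all words
$$
g=e_-^{t_{2\ell}}e_+^{t_{2\ell-1}}\cdots e_-^{t_2}e_+^{t_1},\qquad t_i\in 2^{-\ell^2}\mathbb Z\cap[-1,1),
$$
and let $\omega_s:=e_+^{-s}e_-^{-1}e_-^{1}e_+^{s}$. A \emph{pass} with the parameter $s$ executes the words
\begin{equation}
\label{pass}
g^{-1}\,(\omega_s)^{\ell^2}\,g,\qquad g\in\Gamma_\ell,
\end{equation}
one after another, by means of $(m,T_n)$ and without cancelling any letters. Ideally, the robot thus travels to a remote state, runs to and fro along a lane, and returns. The \emph{stage} $(m,j)$ consists of the $2^j$ passes with $s=2^{-j},2\cdot2^{-j},\dots,1$. The exponents of the letters in \eqref{pass} sum to zero, so each of these passes lasts $|\Gamma_\ell|(4\ell+4\ell^2)D$.

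{\it The schedule.} The program consists of \emph{rounds} $p=1,2,\dots$, and the round $p$ consists of \emph{slots} $m=1,\dots,p$. In the slot $m$, we take the largest $j$ for which the stage $(m,j)$ lasts at most $2^{p-m}$; the slot is skipped if there is no such $j$. The passes of this stage are performed cyclically. The slot ends with the first pass after which the time spent in it is at least $2^{p-m}$.

The resulting program is of relay type and depends only on $T_0$ and $N_0$.
\begin{theorem}
\label{th.main}
\begin{enumerate}[{\rm (i)}]
\item For any $K_0>-1$, there exist $N_0$ and $\varkappa>0$ such that the proposed program sweeps every surface satisfying Assumption~{\rm\ref{ass.main}}.
\item For any $K_0\le-1$ and $\varkappa>0$, there is a surface satisfying Assumption~{\rm\ref{ass.main}} on which every program misses a nonempty open set from some initial state.
\end{enumerate}
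\end{theorem}
Claim (ii) follows from Lemma~\ref{lem.trap} and the discussion after it: it suffices to take $k>1$ with $|k^2+K_0|\le\varkappa$. The mechanism behind (i) is expressed by the next theorem. It applies, in particular, to the inverse of any maneuver.
\begin{theorem}
\label{th.back}
Let $K_0>-1$, and let $\varkappa$ be taken from {\rm (i)} of Theorem~{\rm\ref{th.main}}. For any word $g$ and $\alpha>0$, there are maneuvers $g_\delta$, $0<\delta<1$, that do not depend on the surface and have the following property. If $M$ satisfies Assumption~{\rm\ref{ass.main}}, then for all small enough $\delta$, the maneuver $g_\delta$ lasts at most $\delta^{-\alpha}$ and
$$
\dist(g_\delta z,gz)\le\delta\qquad\forall z\in P .
$$
\end{theorem}

\section{Technical Facts and Proof of Theorem~\ref{th.back}}
\label{sec.back}
\subsection{Diffeomorphisms Close to the Identity}
The estimates of this subsection are of the standard tame type \cite{Ham82}. We derive them in the frame $E_i$, since their constants must not depend on the global geometry of $M$. Here $C$ denotes constants that depend only on the order $k$ and an upper bound on the quantity $|K|_{k+1}$ defined below, unless otherwise stated.

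For a smooth matrix-valued function $\varphi$ on $P$, let $|\varphi|_k$ be the largest of the uniform norms of the derivatives $E_{i_1}\cdots E_{i_l}\varphi$, $0\le l\le k$. Matrices carry the operator norm. Such derivatives of $K$ are combinations of the components of $\nabla^iK$, $i\le l$. So Assumption~\ref{ass.main} bounds $|K-K_0|_{21}$ by an absolute multiple of $\varkappa$.

For a diffeomorphism $f$ of $P$, let $A_f$ be the matrix of its differential in our frame. Then $A_{fg}=(A_f\circ g)A_g$ and $\Lip f\le|A_f|_0$. We put
$$
B_f:=A_f-I,\qquad \disp f:=\max_z\dist(z,fz),\qquad \|f\|_k:=\max\{\disp f,|B_f|_k\}.
$$
Landau's inequality along the trajectories of $E_i$ gives $|\varphi|_k^2\le4|\varphi|_{k-1}|\varphi|_{k+1}$. Hence
\begin{equation}
\label{interp}
|\varphi|_i\le C|\varphi|_0^{1-i/k}|\varphi|_k^{i/k},\qquad 0\le i\le k.
\end{equation}
By singling out the largest of the ratios $|\varphi_i|_k/|\varphi_i|_0$, we infer that for a bounded number of factors,
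\begin{equation}
\label{prod}
\prod_i|\varphi_i|_{k_i}\le C\sum_i|\varphi_i|_k\prod_{l\ne i}|\varphi_l|_0\qquad\text{if }\sum_ik_i\le k .
\end{equation}
Both inequalities also hold for the quantities $\|f\|_k$.

The chain rule reads $E_i(\varphi\circ f)=(E_i\varphi)\circ f+\sum_l(B_f)_{li}(E_l\varphi)\circ f$. So for a derivative $\mathcal E$ of order at most $k$, the difference $\mathcal E(\varphi\circ f)-(\mathcal E\varphi)\circ f$ is a sum of products. Each of them contains one derivative of $\varphi$, composed with $f$, and at least one entry of $B_f$ or of its derivatives; the total order is at most $k$. Hence \eqref{prod} yields
\begin{align}
\label{comp}
|\varphi\circ f|_k+|(\varphi\circ f)A_f|_k&\le C\big(|\varphi|_k+|\varphi|_0|B_f|_k\big),\\
\label{diff}
|\varphi\circ f-\varphi|_k&\le C\big(|\varphi|_{k+1}\|f\|_0+|\varphi|_0\|f\|_k\big),
\end{align}
where $C$ also depends on a bound on $|B_f|_0$.

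Let $f_t$ be the flow of a time-dependent field $Y=\sum_iy_iE_i$, and let $G$ be the matrix whose $l$th column consists of the components of $[E_l,Y]$. Then
\begin{equation}
\label{var}
\frac{d}{dt}A_{f_t}=(G\circ f_t)A_{f_t}.
\end{equation}
By \eqref{struct}, $|G|_k\le C|y|_{k+1}$. So \eqref{comp} and Gronwall's inequality give
\begin{equation}
\label{flow}
\|f_t\|_k\le C\int_0^t|y|_{k+1}\,dt',
\end{equation}
where $C$ also depends on a bound on the integral. Finally, let $y=y(t,s)$ be independent of $z$ and depend on a parameter $s$. Then the components $\xi$ of $\partial_s(f_tz)$ obey
\begin{equation}
\label{var2}
\dot\xi=G(f_tz)\,\xi+\partial_sy,\qquad\xi(0)=0 .
\end{equation}

We call $f$ \emph{small} if $\|f\|_0$ does not exceed a positive threshold that depends only on the same data as $C$.
\begin{lemma}
\label{lem.calc}
The following claims hold:
\begin{enumerate}[{\bf a)}]
\item If $\sum_i\|f_i\|_0\le1$, then $\|f_N\cdots f_1\|_k\le C\sum_i\|f_i\|_k$, where $C$ does not depend on $N$;
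\item If $f$ is small, then $\|f^{-1}\|_k\le C\|f\|_k$;
\item If $f$ is small and $h=e_\sigma^t\rho_\theta$ with $|t|\le2$, then $\|hfh^{-1}\|_k\le C\|f\|_k$;
\item If $f$ and $g$ are small, then $\|fgf^{-1}g^{-1}\|_k\le C\Theta_k$, where $\Theta_k:=\|f\|_{k+1}\|g\|_0+\|f\|_0\|g\|_{k+1}$;
\item For $0\le\tau\le1$, we have $e_+^\tau e_-^{-\tau}=\rho_{2\tau}q_\tau$, where $\|q_\tau\|_k\le C\tau^2$.
\end{enumerate}
\end{lemma}
\pf {\bf a)} Let $g_i:=f_i\cdots f_1$. Then $|A_{g_i}|_0\le3$ and $B_{g_i}=B_{g_{i-1}}+(B_{f_i}\circ g_{i-1})A_{g_{i-1}}$. By \eqref{comp},
$$
|B_{g_i}|_k\le\big(1+C\|f_i\|_0\big)|B_{g_{i-1}}|_k+C\|f_i\|_k .
$$
It remains to iterate this inequality and to note that $\disp$ is subadditive.

{\bf b)} We have $\disp f^{-1}=\disp f$, $|A_{f^{-1}}|_0\le2$, and $B_{f^{-1}}=-(B_f\circ f^{-1})A_{f^{-1}}$. By \eqref{comp}, $|B_{f^{-1}}|_k\le C\|f\|_k+C\|f\|_0|B_{f^{-1}}|_k$. For small $f$, the last term is absorbed by the left-hand side.

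{\bf c)} For any two diffeomorphisms,
\begin{equation}
\label{quot}
B_{f_1f_2^{-1}}=\big[(A_{f_1}-A_{f_2})\circ f_2^{-1}\big]A_{f_2^{-1}} .
\end{equation}
We take $f_1=hf$ and $f_2=h$. By \eqref{comp} and \eqref{flow}, $\|h^{\pm1}\|_{k+1}\le C$. Since $A_{hf}-A_h=(A_h\circ f-A_h)+(A_h\circ f)B_f$, formulas \eqref{comp} and \eqref{diff} give $|A_{hf}-A_h|_k\le C\|f\|_k$. Then \eqref{quot} and \eqref{comp} give the same bound for $B_{hfh^{-1}}$. Also, $\disp(hfh^{-1})\le\Lip h\cdot\disp f$.

{\bf d)} The difference $\Delta:=A_{fg}-A_{gf}$ equals
$$
(B_f\circ g-B_f)-(B_g\circ f-B_g)+(B_f\circ g)B_g-(B_g\circ f)B_f .
$$
By \eqref{prod}--\eqref{diff}, $|\Delta|_0\le C\Theta_0$ and $|\Delta|_k\le C\Theta_k$. We apply \eqref{quot} with $f_1=fg$, $f_2=gf$ and then use \eqref{comp}, a), b), and \eqref{prod}:
$$
|B_{fgf^{-1}g^{-1}}|_k\le C\Theta_k+C\Theta_0\big(\|f\|_k+\|g\|_k\big)\le C\Theta_k .
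$$

It remains to estimate $\disp(fgf^{-1}g^{-1})=\max_z\dist(fgz,gfz)$. For a continuous function $u:[0,1]\to\br^3$ with uniform norm $|u|\le2$, let $\Phi_u$ be the time-one map of the field $\sum_iu_i(t)E_i$. By \eqref{flow} and \eqref{var2}, $\|\Phi_u\|_0\le C|u|$ and $\dist(\Phi_uz,\Phi_{u'}z)\le C|u-u'|$. A diffeomorphism $h$ maps a curve with velocity components $u$ into a curve with velocity components $u+B_hu$. Hence
\begin{equation}
\label{swap}
\dist(h\Phi_uz,\Phi_uhz)\le C|B_h|_0|u|\qquad\text{if }|B_h|_0\le1,\ |u|\le1 .
\end{equation}
Given $z$, the shortest paths from $z$ to $gz$ and $fz$ provide $u$ and $u'$ such that $\Phi_uz=gz$, $\Phi_{u'}z=fz$, $|u|\le\disp g$, and $|u'|\le\disp f$. By \eqref{swap}, any two adjacent points in the list
$$
fgz=f\Phi_uz,\qquad \Phi_ufz=\Phi_u\Phi_{u'}z,\qquad \Phi_{u'}\Phi_uz=\Phi_{u'}gz,\qquad g\Phi_{u'}z=gfz
$$
are at most $C\|f\|_0\|g\|_0\le C\Theta_k$ apart.

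{\bf e)} Let $h_\tau:=\rho_{-2\tau}e_+^\tau$. The family $q_\tau=h_\tau e_-^{-\tau}$ is the flow of the field
$$
-2V+(\rho_{-2\tau})_\ast F_+-(h_\tau)_\ast F_-=\big[(\rho_{-2\tau})_\ast F_+-F_+\big]-\big[(h_\tau)_\ast F_--F_-\big].
$$
For any $h$, the components of $h_\ast F_\pm-F_\pm$ are obtained by applying the matrix $B_h\circ h^{-1}$ to the constant components of $F_\pm$. So by \eqref{comp} and \eqref{flow}, the above field has components $y$ with $|y|_{k+1}\le C\tau$. One more use of \eqref{flow} completes the proof. \epf

\subsection{Cancellation of Errors and Convergence of the U-turns}
\begin{lemma}
\label{lem.fold}
Let $T=Ja$, where $a$ is small. Then the maneuvers \eqref{fold} satisfy $\|c_m^\sigma\|_k\le C\|a\|_k$. Moreover,
\begin{equation}
\label{gain}
\|a\|_i\le\delta\lambda^i\ \ \text{for }0\le i\le m-1\quad\Longrightarrow\quad\|c_m^\sigma\|_0\le C\delta^m\lambda^{m-1}.
\end{equation}
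Here $C$ and the threshold of smallness also depend on $m$; in \eqref{gain}, they are those of the order $k=m-1$.
\end{lemma}
\pf We omit the index $\sigma$ and write $Z_m=\zeta_mJ$. By \eqref{star}, $T^\ast=Ja^{-1}$, $w^\ast=Jw^{-1}J$, and $Z_m^\ast=\zeta_m^{-1}J$. Hence
$$
\zeta_1=(wJ)\,a\,(wJ)^{-1},\qquad\zeta_{m+1}=\zeta_m^{-1}a\,\zeta_m,\qquad c_m=\zeta_ma^{-1}.
$$
By substituting $\zeta_m=c_ma$, we obtain
\begin{equation}
\label{commut}
c_1=(wJ)\,a\,(wJ)^{-1}a^{-1},\qquad c_{m+1}=a^{-1}c_m^{-1}\,a\,c_m .
\end{equation}
The first claim now follows from a)--c) of Lemma~\ref{lem.calc}; in particular, $c_1,\dots,c_m$ are small. Under the premise of \eqref{gain}, we have $\|c_l\|_i\le C\delta^l\lambda^{i+l-1}$ whenever $i+l\le m$. Indeed, this holds for $l=1$ by the first claim, and b) and d) give the induction step:
$$
\|c_{l+1}\|_i\le C\big(\|a\|_{i+1}\|c_l\|_0+\|a\|_0\|c_l\|_{i+1}\big)\le C\delta^{l+1}\lambda^{i+l}.
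$$
It remains to take $l=m$ and $i=0$. \epf

From now on, $K_0>-1$, Assumption~\ref{ass.main} holds with $\varkappa\le1$, and we write $T_n=Ja_n$. The seed is regarded as determined by $K_0$.
\begin{lemma}
\label{lem.seed}
We have $\|a_0\|_{20}\le C\varkappa$, where $C$ depends only on $K_0$.
\end{lemma}
\pf If the components $y$ of a field do not depend on $z$, then by \eqref{struct}, the matrix $G$ depends on $z$ only through $K$, and does so affinely. Let $G_0$ result from replacing $K$ by $K_0$. Then $|G-G_0|_{20}\le C\varkappa|y|$.

Consider \eqref{var} along $T_0$. With $G_0$ in place of $G$, its solution at time $L_0$ is $A_J=\operatorname{diag}(-1,-1,1)$, since $T_0=J$ on $M_0$. Variation of constants, \eqref{comp}, and \eqref{flow} give $|A_{T_0}-A_J|_{20}\le C\varkappa$. Hence $|B_{a_0}|_{20}\le C\varkappa$.

Now consider a path traced in $P_0$ during $T_0$. Since $M_0$ is simply connected, this path is homotopic, with fixed ends, to a rotation on the spot through an odd multiple of $\pi$. We take a homotopy $\gamma_s(t)$, $s\in[0,1]$, that is smooth between the switching times of $T_0$, and denote by $y(t,s)$ the components of $\dot\gamma_s(t)$. Let us drive a state $z\in P$ by the field $\sum_iy_i(t,s)E_i$. As $s$ runs over $[0,1]$, the final state runs along a curve that joins $T_0z$ and $Jz$. Its velocity $\xi(L_0)$ is given by \eqref{var2}. With $G_0$ in place of $G$, this velocity would be zero, since the ends of $\gamma_s$ are fixed. Hence $|\xi(L_0)|\le C\varkappa$, and so $\disp a_0=\max_z\dist(T_0z,Jz)\le C\varkappa$. \epf

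The next lemma specifies the choice of $N_0$ and $\varkappa$.
\begin{lemma}
\label{lem.conv}
There exist $N_0$ and $\varkappa>0$, depending only on $K_0$, such that $L_n\le N_n^3$ for all $n$ and the following claims hold on any surface satisfying Assumption~{\rm\ref{ass.main}}. For any fixed $m$,
\begin{enumerate}[{\bf i)}]
\item the maneuvers $c_m^\pm$ built from $T_n$ satisfy $\|c_m^\pm\|_0\le N_n^{-m/2}$ for all large enough $n$;
\item if a letter is executed by means of $(m,T_n)$, then any initial part of this execution is a $C^{n+1}$-Lipschitz map, where $C$ depends on neither $n$ nor the letter.
\end{enumerate}
\end{lemma}
\pf If $N_0\ge128$ and $N_0^3\ge L_0$, then $L_n\le N_n^3$ by induction.

{\it One step of the iteration.} Let $N:=N_n$ and $\tau:=\pi/(2N^2)$, and let $c^\pm:=c_5^\pm$ be built from $T_n$. By \eqref{exec} and e) of Lemma~\ref{lem.calc},
$$
W_+^\tau W_-^{-\tau}=\rho_{2\tau}f,\qquad f:=q_\tau\,\big(e_-^\tau c^+e_-^{-\tau}\big)\,c^- .
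$$
Thus $T_{n+1}=(\rho_{2\tau}f)^{N^2}$. Since $\rho_{2\tau}^{N^2}=J$, the map $a_{n+1}$ is a product of $N^2$ conjugates of $f$ by rotations. Suppose that $\|c^\pm\|_0\le N^{-4}$, that $a_n$ is small, and that $N$ is large; the last two requirements depend on $k$. Then Lemmas~\ref{lem.calc} and~\ref{lem.fold} give
\begin{equation}
\label{step}
\|f\|_0\le CN^{-4},\qquad\|a_{n+1}\|_0\le C_1N^{-2},\qquad\|a_{n+1}\|_k\le CN^2\big(N^{-4}+\|a_n\|_k\big).
\end{equation}
Here $C_1\ge1$ depends only on $K_0$. So do all other constants and thresholds if $k\le20$.

{\it Convergence.} We show by induction that
\begin{equation}
\label{induct}
\|a_n\|_0\le C_1N_n^{-1},\qquad\|a_n\|_{20}\le N_n^3 .
\end{equation}
If this holds for some $n$, then $\|a_n\|_i\le CC_1N^{-1+i/5}$ for $i\le20$ by \eqref{interp}. So \eqref{gain} with $\lambda=N^{1/5}$ gives
$$
\|c^\pm\|_0\le CC_1^5N^{-5+4/5}\le N^{-4},
$$
provided that $N_0$ is large enough. Thus \eqref{step} applies. It yields $\|a_{n+1}\|_0\le C_1N_{n+1}^{-1}$ and $\|a_{n+1}\|_{20}\le2CN^5\le N_{n+1}^3$, again for large $N_0$. All these lower bounds on $N_0$ depend only on $K_0$. We fix $N_0$ that meets them and also ensures $\|a_n\|_0\le1/2$ and $N^2\|f\|_0\le1$. After this, Lemma~\ref{lem.seed} allows us to pick $\varkappa$ so that \eqref{induct} holds for $n=0$.

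{\it Claim} i). Now constants may depend on $M$. For any fixed $k$, the requirements for \eqref{step} are met if $n$ is large. So the finite numbers $b_n:=\|a_n\|_kN_n^{-3}$ eventually obey $b_{n+1}\le C(N_n^{-8}+b_n/N_n)$, and hence are bounded. By \eqref{interp} with $k=10i$, we get $\|a_n\|_i\le CN_n^{-3/5}$ for every fixed $i$. Then \eqref{gain} with $\lambda=1$ gives $\|c_m^\pm\|_0\le CN_n^{-3m/5}$, which implies i).

{\it Claim} ii). Let $\Lambda_n\ge1$ be the supremum of the Lipschitz constants of the initial parts of $T_n$ and $T_n^\ast$. The maps $T_n$, $T_n^{-1}$, and $T_n^\ast$ are $2$-Lipschitz. An execution of a letter consists of $2^{m+1}$ blocks, each of which is $T_n$, $T_n^\ast$, or an arc of duration at most $3$. So its initial parts are $C\Lambda_n$-Lipschitz, with $C$ depending on $m$.

An initial part of $T_{n+1}$ is a map $(\rho_{2\tau}f)^i$, $i\le N^2$, followed by an initial part of $W_+^\tau W_-^{-\tau}$. The former map is $3$-Lipschitz, since rotations are isometries and $N^2\|f\|_0\le1$. The latter consists of at most $128$ blocks, of which only the last may be incomplete, and so is $C\Lambda_n$-Lipschitz. Any initial part of $T_{n+1}^\ast$ has the form $Y_2^\ast$, where $T_{n+1}=Y_2Y_1$, and $Y_2^\ast=JY_1T_{n+1}^{-1}J$ by \eqref{revers}. Hence $\Lambda_{n+1}\le C\Lambda_n$, and ii) follows. \epf

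\medskip
{\bf Proof of Theorem~\ref{th.back}.} We fix $m>18/\alpha$ and take the least $n$ with $N_n\ge\delta^{-3/m}$. Let $g_\delta$ execute $g$ by means of $(m,T_n)$. For small $\delta$, we have $N_n<\delta^{-6/m}$, so $g_\delta$ lasts at most $CN_n^3\le C\delta^{-18/m}$. By \eqref{exec} and i) of Lemma~\ref{lem.conv}, it deviates from $g$ by at most $CN_n^{-m/2}\le C\delta^{3/2}$. Since $C$ does not depend on $\delta$, the claim follows. \epf

\section{Proof of Theorem~\ref{th.main}}
\label{sec.scan}
It remains to prove claim (i). We take $N_0$ and $\varkappa$ from Lemma~\ref{lem.conv} and fix a surface satisfying Assumption~\ref{ass.main}. Constants may now depend on $M$ and $m$, but never on the state of the robot. The proof is based on two lemmas; the first deals with ideal words and the second with their executions.
\begin{lemma}
\label{lem.mix}
There are $C$ and $\beta\in(0,1)$ such that for any Lipschitz function $\psi$ on $P$, any $z\in P$, and any $\ell$,
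\begin{equation}
\label{mix}
\Big|\frac1{|\Gamma_\ell|}\sum_{g\in\Gamma_\ell}\psi(gz)-\mu(\psi)\Big|\le C\beta^\ell|\psi|_0+C^\ell2^{-\ell^2}\Lip\psi .
\end{equation}
If $\ell$ is large enough, then for any $z\in P$ and $x\in M$, there exist $g\in\Gamma_\ell$ and $s,t\in[0,1]$ such that $x=\pr(e_-^te_+^sgz)$.
\end{lemma}
\pf By \eqref{struct} and \eqref{var}, the $H$-component of $(e_-^t)_\ast F_+$ is $2t+O(t^2)$. We fix $t_0\in(0,1)$ for which it vanishes nowhere. Consider the Markov operator
$$
Q\psi(z):=\frac14\int_{-1}^1\!\int_{-1}^1\psi(e_-^te_+^sz)\,ds\,dt ,
$$
which preserves $\mu$. At the point $(0,t_0,0,-t_0)$, the map $(t_1,\dots,t_4)\mapsto e_-^{t_4}e_+^{t_3}e_-^{t_2}e_+^{t_1}z$ takes the value $z$. It has rank three there, since $F_+$, $F_-$, and $(e_-^{t_0})_\ast F_+$ are independent. So the transition probability of $Q^2$ from $z$ dominates a positive multiple of $\mu$ on a ball centered at $z$. By compactness, the multiple and the radius can be chosen independent of $z$. Since $P$ is compact and connected, the transition probabilities of some power $Q^r$ dominate $\eta\mu$ on the entire $P$, where $0<\eta<1$.

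Hence $|Q^r\psi|_0\le(1-\eta)|\psi|_0$ if $\mu(\psi)=0$, which is Doeblin's classic argument. It follows that $|Q^\ell\psi-\mu(\psi)|_0\le C\beta^\ell|\psi|_0$ for any $\psi$. The average in \eqref{mix} is a Riemann sum with mesh $2^{-\ell^2}$ for $Q^\ell\psi(z)$, and $gz$ is a $C^\ell$-Lipschitz function of $(t_1,\dots,t_{2\ell})$. This proves \eqref{mix}.

By the choice of $t_0$, the map $(s,t)\mapsto\pr(e_-^te_+^sy)$ has rank two at $(1/2,t_0)$ for any $y\in P$. By the inverse function theorem and compactness, the image of $[0,1]^2$ contains a disk of a fixed radius centered at $\pr(e_-^{t_0}e_+^{1/2}y)$. This center is a Lipschitz function of $y$ and runs over the entire $M$. So there is $r_0>0$ such that for any $x\in M$, the equation $x=\pr(e_-^te_+^sy)$ is solvable in $[0,1]^2$ for all $y$ from a ball of radius $r_0$ with some center $y_x$.

We apply \eqref{mix} to $\psi(y):=\max\{0,1-\dist(y,y_x)/r_0\}$. Since $\mu(\psi)$ is bounded away from zero uniformly in $x$, one of the points $gz$ lies in this ball if $\ell$ is large. \epf

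\begin{lemma}
\label{lem.stage}
Let $m$ be fixed and $j\to\infty$. Then the following claims hold, uniformly over the state from which the stage $(m,j)$ or its pass is started:
\begin{enumerate}[{\bf i)}]
\item The stage lasts at most $2^{(1+36/m+o(1))j}$;
\item For large $j$, the stage is a $C2^{-j}$-scan;
\item For any Lipschitz function $\varphi$ on $P$, its time average over any pass of the stage is $\mu(\varphi)+o(1)$.
\end{enumerate}
\end{lemma}
\pf As $j\to\infty$, the index $n$ of the stage tends to infinity. By its minimality, $2^{2^n}\le N_n<2^{12j/m}$ for large $j$. Hence $2^n\le12j$ and $D=2^m(L_n+2)\le C2^{36j/m}$. Since $|\Gamma_\ell|=2^{2\ell(\ell^2+1)}=2^{o(j)}$, the stage contains $2^{j+o(j)}$ letters. This proves i).

Now we compare the real and ideal motions, starting from a state $z_0$ at the beginning of any pass. Let $z_i$ be the state after execution of $i$ letters, and let $h_i$ be the product of these letters. As maps, $\omega_s$ and the words \eqref{pass} are equal to the identity. So $h_i$ equals a product of at most $2\ell+4$ letters, and $\Lip h_i^{\pm1}\le C^\ell$. By \eqref{exec},
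$$
h_{i+1}^{-1}z_{i+1}=h_i^{-1}c_m^\sigma z_i
$$
for some sign $\sigma$. Here $\disp c_m^\sigma\le N_n^{-m/2}\le2^{-3j}$ by Lemma~\ref{lem.conv}. Thus the point $h_i^{-1}z_i$ moves by at most $C^\ell2^{-3j}$ per letter. So until the end of the stage,
\begin{equation}
\label{track}
\dist(z_i,h_iz_0)\le C^{2\ell}\,2^{j+o(j)}\,2^{-3j}\le2^{-j}
\end{equation}
if $j$ is large. In particular, every execution of $\omega_s$ within the word \eqref{pass} starts at a distance of at most $2^{-j}$ from $gz_0$.

To prove ii), let $z_0$ be the state at the beginning of the stage, and let $x\in M$. By Lemma~\ref{lem.mix}, $x=\pr(e_-^te_+^{s'}gz_0)$ for some $g\in\Gamma_\ell$ and $s',t\in[0,1]$. We take the pass with $|s-s'|\le2^{-j}$ and an execution of $\omega_s$ within its word associated with $g$. Let $y$ be the state at the start of this execution. The robot then performs $W_+^s$ and $W_-^1$. During the last unit of time in $W_-^1$, it goes through the state $e_-^tc_m^-e_+^sc_m^+y$. By \eqref{track}, this state lies within $C2^{-j}$ of $e_-^te_+^{s'}gz_0$.

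To prove iii), consider the pass with the parameter $s$. Let $\psi(y)$ be the time average of $\varphi$ over the execution of $\omega_s$ started at $y$. Then $|\psi|_0\le|\varphi|_0$, and $\mu(\psi)=\mu(\varphi)$ since every initial part of this execution preserves $\mu$. By ii) of Lemma~\ref{lem.conv} and the inequality $2^n\le12j$, we have $\Lip\psi\le j^C\Lip\varphi$ for large $j$.

The executions of $g$ and $g^{-1}$ take the share $1/(\ell+1)$ of the pass. The remaining time is divided equally among all $g\in\Gamma_\ell$. So by \eqref{track}, the time average of $\varphi$ over the pass is
$$
\frac1{|\Gamma_\ell|}\sum_{g\in\Gamma_\ell}\psi(gz_0)+O\big(\ell^{-1}+j^C2^{-j}\big).
$$
Since $j\le\ell^4$, the right-hand side of \eqref{mix} tends to zero for this $\psi$, uniformly in $s$. \epf

\medskip
{\bf Proof of (i) of Theorem~\ref{th.main}.} Let $m$ be fixed and $p$ be large. By i) of Lemma~\ref{lem.stage}, the slot $m$ of the round $p$ is not skipped and uses a stage with
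\begin{equation}
\label{jp}
j\ge\frac{p}{1+37/m}.
\end{equation}
This slot contains a complete stage. Each of its passes lasts at most $2^{p-m-j}=o(2^p)$, so the slot lasts $(1+o(1))2^{p-m}$. On the other hand, for all $p$ and $m$, the slot lasts at most $2^{p-m+1}$. Hence the round $p$ lasts $(1+o(1))2^p$ and starts at time $(1+o(1))2^p$.

It follows that for large $t$, the interval $[t,5t]$ contains a complete round $p$ with $2^p\ge t/2$. By \eqref{jp} and ii) of Lemma~\ref{lem.stage}, the path traced during this interval is a $Ct^{-1+37/m}$-scan. Taking $m>37/\alpha$ proves claim i of Definition~\ref{def.sweep}.

It suffices to prove claim ii of that definition for Lipschitz functions $\varphi$. We fix $m_\ast$ and let $t$ belong to the round $p$. By the time $t$, the slots with $m>m_\ast$ have taken at most $2^{p+2-m_\ast}\le(2^{2-m_\ast}+o(1))t$ units of time. The other slots consist of complete passes and at most one unfinished pass, whose duration is $o(t)$. By \eqref{jp} and iii) of Lemma~\ref{lem.stage}, the averages of $\varphi$ over these complete passes tend to $\mu(\varphi)$ as the number of the round grows. Therefore,
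$$
\limsup_{t\to\infty}\ \sup_{z(0)\in P}\Big|\frac1t\int_0^t\varphi[z(s)]\,ds-\mu(\varphi)\Big|\le2^{3-m_\ast}|\varphi|_0 .
$$
It remains to let $m_\ast\to\infty$. \epf

\section{Illustrative Examples: Crawling and Flying Robots}
\label{sec.ex}
We return to the original units. Then a program $\sigma(\cdot)$ is applied as the control $\sigma(vt/R)$.

\subsection{Crawling over a Torus or a Deformed Sphere}
Let $M$ be the torus obtained by rotating a circle of radius $b$ whose center lies at a distance of $a>b$ from the axis.
\begin{proposition}
There is an absolute constant $\eta>0$ such that the program for $K_0=0$ sweeps this torus whenever $R\le\eta\min\{b,a-b\}$. If $R>\sqrt{a^2-b^2}$, then every program misses an open set from some initial state.
\end{proposition}
\pf The metric is $ds^2+r^2d\phi^2$, where $r(s)=a-b\cos(s/b)$, and $K=-r''/r$. Let $\varrho:=\min\{b,a-b\}$. Then $|r^{(l)}/r|\le\varrho^{-l}$ for $l\ge1$. In the natural orthonormal frame, the components of $\nabla^iK$ are universal polynomials in these ratios. They are homogeneous of weight $i+2$ if $r^{(l)}/r$ is given the weight $l$. So $|\nabla^iK|\le C_i\varrho^{-i-2}$, and \eqref{ass.units} holds if $\eta$ is small.

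The boundary of the inner annulus $\{\cos(s/b)\ge b/a\}$ bends towards it with geodesic curvature $|r'|/r=(a^2-b^2)^{-1/2}$. So the second claim follows from Lemma~\ref{lem.trap}. \epf

A small turning radius is not always needed. Let $R$ and $\varrho$ be arbitrary, and take $K_0=R^2/\varrho^2$ in Theorem~\ref{th.main}. We obtain one program that sweeps all surfaces sufficiently $C^{23}$-close to the sphere of radius $\varrho$, even if $R$ is much larger than $\varrho$. The required closeness depends on $R/\varrho$.

\subsection{Flying around a Body of Arbitrary Genus}
\label{sec.fly}
Consider the 3D unicycle from \cite{MOS16}:
$$
\dot{\boldsymbol r}=v\,\imm,\qquad\dot{\imm}=\vec u,\qquad\spr{\vec u}{\imm}=0,\qquad\|\vec u\|\le\ov u .
$$
It should scan a component $\Sigma$ of the boundary of a compact $C^\infty$-smooth body from a distance of $d_0$. Let $d(\boldsymbol r)$ be the distance to the body, and let $\vec\nu:=\nabla d$. The robot measures $d$ and the vector $\vec\nu$ in its own frame, so it also knows $\dot d=v\spr{\imm}{\vec\nu}$. It has no access to the altitude or the vertical direction.

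Let $0<d_-<d_0<d_+$. We assume that the outer normal segments of length $d_+$ issued from $\Sigma$ form a smooth tubular neighborhood, and that the foot of each segment is the unique nearest point of the body for all points of this segment. The \emph{operational zone} is the part of this neighborhood where $d_-\le d\le d_+$, and $M$ is the level surface $d=d_0$ in it. Let $\ov k$ bound the absolute values of the principal curvatures of all level surfaces of $d$ in this zone. We pick $R$ so that
\begin{equation}
\label{budget}
R^{-2}+\ov k^{\,2}<(\ov u/v)^2 .
\end{equation}
Then $\ov u_d:=\sqrt{\ov u^2-v^2/R^2}>v\ov k$, and so $\Delta:=v(\ov u_d-v\ov k)/2>0$.

Let $\vec n$ be the normalized projection of $\vec\nu$ onto the plane normal to $\imm$. By analogy with the relay law of \cite{MOS16}, we use the feasible control
\begin{equation}
\label{law}
\vec u=-\ov u_d\sgn(S)\,\vec n+\frac vR\,\sigma\;\vec n\times\imm,\qquad S:=\dot d+\chi(d-d_0).
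\end{equation}
There are two modes. In the initial mode, $\sigma:=0$ and $\chi(s):=\sgn(s)\min\{\sqrt{\Delta|s|},v/2\}$. It ends as soon as $d=d_0$ and $\dot d=0$. In the subsequent scan mode, $\chi:=0$, and $\sigma$ follows the program for $K_0=0$. Solutions are understood in Filippov's sense.
\begin{proposition}
\label{prop.fly}
Let \eqref{budget} hold, and let $M$ satisfy \eqref{ass.units} with $\varkappa$ given by Theorem~{\rm\ref{th.main}} for $K_0=0$. Suppose that the robot starts in the interior of the operational zone with $\dot d=0$. Then it stays in this zone and enters the scan mode in finite time. From then on, $d\equiv d_0$, and the robot sweeps $M$ in the sense of Definition~{\rm\ref{def.sweep}}.
\end{proposition}
\pf Let $\vartheta:=\sqrt{1-\dot d^2/v^2}=\spr{\vec n}{\vec\nu}$. We have
$$
\ddot d=-v\ov u_d\,\vartheta\sgn S+v^2\nabla^2d(\imm,\imm),\qquad|\nabla^2d(\imm,\imm)|\le\ov k\vartheta^2 .
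$$
Hence $\ddot d\sgn S\le-\Delta$ whenever $S\ne0$ and $\vartheta\ge1/2$.

If $d(0)=d_0$, the scan mode starts at once. Let $d(0)>d_0$; the remaining case is symmetric. While $S>0$, we have $\ddot d\le-\Delta$ and $0\ge\dot d>-\chi(d-d_0)\ge-v/2$. So $S$ vanishes no later than at time $v/(2\Delta)$. At that moment, $\dot d<0$, and hence $d>d_0$.

For $d>d_0$, we have $|\chi\chi'|\le\Delta/2$. Thus $\dot S=\ddot d+\chi'\dot d$ and $S$ have opposite signs near the surface $S=0$, and the robot slides over it. The equation $\dot d=-\chi(d-d_0)$ brings it to $d=d_0$, $\dot d=0$ in finite time. Throughout, $d$ is monotone and $|\dot d|\le v/2$, so the robot stays in the zone and $\vec n$ is well defined.

In the scan mode, $S=\dot d$, and the inequality $\ddot d\sgn S\le-\Delta$ keeps $\dot d\equiv0$. Then $\vec n=\vec\nu$, and the component of \eqref{law} tangent to $M$ is $(v/R)\sigma\,\vec\nu\times\imm$. So the motion obeys \eqref{model} on $M$, and Theorem~\ref{th.main} applies. \epf

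The nearest point map is a diffeomorphism of $M$ onto $\Sigma$. So an $\ve$-scan of $M$ is a full scan of $\Sigma$ with preciseness $C\ve$ in the sense of \cite{MOS16}. For any smooth compact body and any operational zone as above, conditions \eqref{ass.units} and \eqref{budget} can both be met if the minimal turning radius $v/\ov u$ of the robot is small enough.

\end{document}
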